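# Stable Koopman Embeddings without Invertibility: Sharp Dimension Bounds at a Prescribed Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Yi, Rye, Shi and Manchester relate contraction of a discrete-time system to the existence of a stable Koopman embedding, assuming that the dynamics is invertible. If the Jacobian $J$ at the equilibrium is singular, an exact embedding need not exist. This paper removes the invertibility assumption by admitting a residual $\epsilon$ in the invariance equation, and determines what a small residual costs in dimension. We consider maps with a locally Lipschitz Jacobian on a compact, connected, forward invariant set, and embeddings whose distortion is bounded independently of $\epsilon$. Every contracting map of this kind has stable embeddings of dimension at most
$$(b+o(1))\sqrt{2\nu\log(1/\epsilon)/\log(1/\rho)}.$$
Here $\rho>0$ is the spectral radius of $J$, and $b$ and $\nu$ are the number and the largest size of its Jordan blocks at zero. For $\rho=0$, dimension $O(\log\log(1/\epsilon))$ suffices. For all $\rho\in(0,1)$ and $b,\nu\ge1$, a quadratic system attains the first bound, including its leading constant. For any given system with singular $J$ and an interior equilibrium, the decay of one singular value of the iterates' Jacobians determines the least dimension, up to a factor $4b$ and an additive constant.

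## 1 Introduction

Linear models of nonlinear dynamics are attractive because their stability is easy to certify and to enforce during learning. The Koopman operator [1] produces such models by lifting the state to a vector of observables. Two questions arise about any class of lifted models: which systems it can represent, and how many observables it needs.

For stable systems, the first question is linked to contraction analysis [2]. Yi and Manchester [3] made this link in continuous time, and Fan et al. [4, Theorem 1] gave a discrete-time counterpart. It states that a stable Koopman embedding yields a contraction metric. Conversely, it states that a contracting map satisfying invertibility and growth conditions has such an embedding on compact forward invariant sets.

The converse is close to classical linearization theory. Hartman [5] linearized local $C^{1,1}$ contractions by a $C^1$ change of coordinates; see [6] for refinements. Lan and Mezić [7] extended local linearizations to basins of attraction, and Kvalheim and Revzen [8] studied the existence and uniqueness of global eigenfunctions. More recent work treats embeddings of flows [9], nonhyperbolic equilibria [10] and resonances [11]. These results concern flows or maps with an invertible linear part. In discrete time, however, zero eigenvalues occur by design, for instance under deadbeat feedback.

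When invariance is only approximate, the second question becomes central. There are error bounds for Carleman truncations [12], constructions from time delays [13], and measures of how nearly invariant a given dictionary is [14, 15]. Lower bounds on the dimension are known for measure-preserving systems [16]. We know of no published result giving the optimal relation between dimension and residual for non-invertible contracting maps.

We work on compact sets, with embeddings of bounded distortion (Assumption A and Definition 2). Our contributions are as follows.

1. We extend the equivalence of [4] to all maps with a locally Lipschitz Jacobian, with no invertibility or growth condition. A residual $\epsilon$ in the $C^1$ norm requires only $O(\sqrt{\log(1/\epsilon)})$ observables, with an explicit leading constant. The residual can be made zero if the Jacobian at the equilibrium is nonsingular (Theorem 1).
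2. For each contracting system with an interior equilibrium, we determine the least dimension up to constants (Theorem 2).
3. We show that the leading constant in the square-root bound is optimal in the worst case, even if the residual is measured only in the supremum norm (Theorem 3).

*Notation.* We write $f^k$ for the $k$-th iterate, $Df$ for the Jacobian, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The singular values of an $n\times n$ matrix are $\sigma_1\ge\dots\ge\sigma_n$, and $\sigma_{n+1}:=0$. The letter $C\ge1$ denotes constants that may change from line to line. They may depend on the system and on the parameters $\gamma,\kappa$ below, but not on time indices, the lifted dimension or $\epsilon$.

## 2 Preliminaries

Consider the system
$$x_{t+1}=f(x_t),\qquad x_t\in\mathbb R^n, \tag{1}$$
whose Koopman operator is $\varphi\mapsto\varphi\circ f$. The following is assumed throughout.

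**Assumption A.** The map $f$ is $C^1$ and $Df$ is locally Lipschitz. The set $\mathcal X\subset\mathbb R^n$ is nonempty, compact and connected, and $f(\mathcal X)\subset\mathcal X$.

**Definition 1.** The system (1) is *contracting on $\mathcal X$* if there are $\beta\in(0,1)$, $a_2\ge a_1>0$ and symmetric matrices $a_1I\preceq M(x)\preceq a_2I$ such that
$$Df(x)^\top M(f(x))Df(x)\preceq(1-\beta)M(x),\qquad x\in\mathcal X .$$

Connectedness costs nothing in the setting of [4], where $f$ is contracting on all of $\mathbb R^n$. There, any closed ball $\mathcal B$ centred at the equilibrium is mapped into itself by some iterate. Hence $\bigcup_{k\ge0}f^k(\mathcal B)$ satisfies Assumption A.

The Koopman conditions in [4], for a $C^1$ map $\phi:\mathbb R^n\to\mathbb R^N$, are the following.

- **D1:** $\phi\circ f=A\phi$ for a Schur stable matrix $A$.
- **D2:** $D\phi$ has full column rank, and $D\phi^\top D\phi$ is uniformly bounded.

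The converse part of [4, Theorem 1] assumes that
$$f \text{ has a continuous inverse},\quad |x|\le c_1+c_2|f(x)|,\quad \|Df(x)\|<\min\{1,c_2^{-1}\}. \tag{2}$$
We do not assume any part of (2).

**Lemma 1.** *If (1) is contracting on $\mathcal X$, then $f^k$ converges uniformly on $\mathcal X$ to a fixed point $x_\star$, and $J:=Df(x_\star)$ is Schur stable.*

**Proof.** On $\mathcal X$ we have $\|Df^k\|\le\sqrt{a_2/a_1}\,(1-\beta)^{k/2}$. So there are $p$ and $\delta>0$ such that $\|Df^p\|\le1/2$ within distance $\delta$ of $\mathcal X$. Thus $f^p$ at least halves the distance between $\delta$-close points of $\mathcal X$. By compactness and connectedness, any two points of $\mathcal X$ are joined by a chain of $\delta$-close points of $\mathcal X$, with a bounded number of links. The nested compact sets $f^k(\mathcal X)$ therefore shrink to one point, which is fixed. The bound on $Df^k$ at that point gives $J^k\to0$. ∎

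We attach four numbers to $J$:

- its spectral radius $\rho$;
- the number $r=\operatorname{rank}J^n$ of its nonzero eigenvalues;
- the number $b=\dim\ker J$ of its Jordan blocks at zero;
- the least integer $\nu\ge1$ with $\operatorname{rank}J^\nu=r$.

**Lemma 2.** *Let $a_k\ge0$ satisfy $a_{k+\nu}\le c\,\theta^ka_k$ for all $k\ge0$, where $c\ge1$ and $\theta\in(0,1)$.*

*(i) We have $\limsup_k k^{-2}\log a_k\le(\log\theta)/(2\nu)$.*

*(ii) For each $C\ge1$ there is $j\ge\nu$, depending only on $c,\theta,\nu,C$, such that $C^{k+1}a_{k+j}\le a_k$ for all $k\ge0$.*

**Proof.** Iteration gives $a_{k+i\nu}\le c^i\theta^{ik+\nu i(i-1)/2}a_k$, which implies (i). For (ii), take $j=i\nu$ with $i\ge1$ so large that $\theta^i\le1/C$ and $c^i\theta^{\nu i(i-1)/2}\le1/C$. ∎

We use the following classical result.

**Hartman's theorem** ([5]; see also [6]). *Let $g$ be defined near $0\in\mathbb R^r$, with a Lipschitz Jacobian and $g(0)=0$. Suppose that all eigenvalues of $L=Dg(0)$ have modulus in $(0,1)$. Then there is a local $C^1$ diffeomorphism $h$ with $h(0)=0$, $Dh(0)=I$ and $h\circ g=Lh$ near $0$.*

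Finally, fix a smooth compactly supported function $\chi$ equal to $1$ near $0$. Let $G$ be $C^1$ near $0$, with $G(0)=0$ and $DG(0)=0$. For small $\eta>0$, the map $\chi(x/\eta)G(x)$ is globally defined and equals $G$ near $0$. Its Jacobian tends to zero uniformly as $\eta\to0$. We call this map a *cutoff* of $G$.

## 3 Motivations and Problem Set

A singular Jacobian can rule out D1–D2 in every dimension.

**Example 1.** Let $f(x)=\frac12(x-\tanh x)$ and $\mathcal X=[-1,1]$. Since $Df=\frac12\tanh^2x$, the system is contracting. Suppose that D1–D2 hold on $\mathcal X$, and take $x_0=1/2$. The vectors
$$v_k=D\phi(x_k)Df^k(x_0)=A^kv_0$$
are nonzero, and $|v_k|^{1/k}\to0$ because $Df(x_k)\to0$. This is impossible, since $A$ is invertible on the range of $A^N$.

This map even satisfies (2), with $c_1=1$ and $c_2=2$. The converse in [4] must therefore be read with the additional hypothesis $\det J\ne0$, which its proof uses when it inverts $J$.

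To cover all contracting systems we must allow a residual in D1, as is done for learned models in [4, Section 4.4]. The residual needs a normalization, since it can be made small by scaling $\phi$.

**Definition 2.** Let $\gamma\in(0,1)$, $\kappa\ge1$ and $\epsilon\ge0$. A $C^1$ map $\phi:\mathbb R^n\to\mathbb R^N$ and a matrix $A\in\mathbb R^{N\times N}$ form a *$(\gamma,\kappa,\epsilon)$-embedding* if the following hold for all $x,x'\in\mathcal X$ and $\xi\in\mathbb R^n$.

- **E1:** $\|A\|\le\gamma$, and the residual $e:=\phi\circ f-A\phi$ satisfies $|e(x)|\le\epsilon$ and $\|De(x)\|\le\epsilon$.
- **E2:** $|\xi|\le|D\phi(x)\xi|\le\kappa|\xi|$ and $|x-x'|\le|\phi(x)-\phi(x')|\le\kappa|x-x'|$.

For fixed $\gamma$ and $\kappa$, let $N(\epsilon)$ be the least dimension of such an embedding, with $N(\epsilon)=\infty$ if there is none.

For $\epsilon=0$, these conditions imply D1–D2 on $\mathcal X$. The norm bound on $A$ fixes the lifted coordinates: any Schur stable matrix has norm less than one after the change $z\mapsto P^{1/2}z$, where $P$ is a Lyapunov matrix. We call $\kappa$ the distortion bound.

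Stacking the weighted delays $\gamma^{-k}(f^k-x_\star)$, with $\gamma>\rho$, gives the elementary estimate $N(\epsilon)=O(\log(1/\epsilon))$ for large $\kappa$. This leads to two problems.

- **P1:** Find the best bound on $N(\epsilon)$ that holds for all contracting systems.
- **P2:** Determine $N(\epsilon)$ for a given contracting system.

Sections 4 and 5.2 address P1, and Section 5.1 addresses P2.

## 4 Stable Koopman Embeddings without Invertibility

The construction treats the $r$ slow directions by exact linear observables. It uses delays only for the displacement from an invariant manifold, which decays like $e^{-ck^2}$.

### 4.1 Slow and fast observables

The next lemma uses the graph transform and the asymptotic phase construction of invariant manifold theory [17]. We give the details because $f$ need not be locally invertible and the decay rate matters. If $r=0$ or $r=n$, the absent variable is omitted.

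**Lemma 3.** *Let (1) be contracting on $\mathcal X$, and let $\lambda\in(\rho,1)$. There is a global bi-Lipschitz $C^1$ change of coordinates after which $Df$ is still locally Lipschitz, $x=(u,y)\in\mathbb R^r\times\mathbb R^{n-r}$, $x_\star=0$, and*
$$J=\operatorname{diag}(L,B),\qquad \det L\neq0,\qquad B^\nu=0,\qquad\|J\|<\lambda .$$
*Write $f^k=(F_k,Y_k)$. There is a $C^1$ map $\psi:\mathbb R^n\to\mathbb R^r$ with $\psi(0)=0$, $D\psi(0)=[I\ \,0]$ and $\|D\psi-[I\ \,0]\|\le\frac12$ everywhere, such that the following hold on every sufficiently small closed ball $U$ centred at $0$.*

*(a) $\|Df\|\le\lambda$, and $Y_k(u,0)=0$ for all $k$.*

*(b) The numbers $s_k:=\max_U\|DY_k\|$ and $d_k:=\max_U\|Df^k\|\le\lambda^k$ satisfy*
$$s_{k+\nu}\le C\,d_k\,s_k. \tag{3}$$

*(c) $\psi\circ f=L\psi$.*

**Proof.** *(a)* Translate $x_\star$ to $0$, and split $J$ into its invertible and nilpotent parts. Choose a basis with $\|L\|<\lambda$, and put $\ell=\|L^{-1}\|>1$ and $\tau=\min\{\lambda/2,1/(32\ell^2)\}$. Rescaling a Jordan basis gives $\|B\|\le\tau$. (If $r=0$, take $\tau=\lambda/2$; no further change is needed.)

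Let $\mathcal R=(\mathcal R_1,\mathcal R_2)$ be a cutoff of $f(x)-Jx$ with $\|D\mathcal R\|\le\tau$. Let $\Lambda_0$ be a Lipschitz constant of $D\mathcal R$, and put $\Lambda=32\ell^2\Lambda_0$. Let $\mathcal W$ be the set of bounded $C^1$ maps $w:\mathbb R^r\to\mathbb R^{n-r}$ with $w(0)=0$, $\|Dw\|\le1$ and $\operatorname{Lip}(Dw)\le\Lambda$. By the Arzelà–Ascoli theorem, $\mathcal W$ is complete in the supremum norm. For $w\in\mathcal W$, set
$$g_w(u)=Lu+\mathcal R_1(u,w(u)),\qquad p_w(u)=Bw(u)+\mathcal R_2(u,w(u)).$$

Since $\|Dg_w-L\|\le2\tau$, the map $g_w$ is a diffeomorphism of $\mathbb R^r$ with $\|Dg_w^{-1}\|\le2\ell$. Also $\|Dp_w\|\le3\tau$, and both $Dg_w$ and $Dp_w$ have Lipschitz constant at most $\Lambda':=2\tau\Lambda+2\Lambda_0$. Hence $\Gamma w:=p_w\circ g_w^{-1}$ is bounded, vanishes at $0$, and satisfies
$$\|D\Gamma w\|\le6\tau\ell\le1,\qquad \operatorname{Lip}(D\Gamma w)\le4\ell^2(1+6\tau\ell)\Lambda'\le8\ell^2\Lambda'\le\Lambda .$$
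So $\Gamma$ maps $\mathcal W$ into itself. It is a contraction, because
$$|\Gamma w(g_w(u))-\Gamma\bar w(g_w(u))|\le|p_w(u)-p_{\bar w}(u)|+|g_w(u)-g_{\bar w}(u)|\le3\tau\sup|w-\bar w| .$$

Let $w$ be the fixed point, and put $g=g_w$. Differentiating $w\circ g=p_w$ at $0$ gives $Dw(0)L=B\,Dw(0)$. Thus $Dw(0)L^\nu=0$, so $Dw(0)=0$. Now replace the coordinate $y$ by $y-w(u)$. This preserves $J$ and the regularity of $f$, and it gives $f(u,0)=(g(u),0)$ near $0$. Part (a) follows. In particular, $f(U)\subset U$.

*(b)* Take the radius of $U$ at most $1$, so that $|Y_k|\le s_k$ and $|f^k|\le d_k$ on $U$. Let $G$ be any map with a Lipschitz Jacobian on $U$ and with $G(u,0)=0$. Then $|G|+\|D_uG\|\le C|y|$. By the chain rule, on $U$,
$$|G\circ f^k|\le Cs_k,\qquad\|D(G\circ f^k)\|\le\|(D_yG)\circ f^k\|\,s_k+Cs_kd_k. \tag{4}$$
For $G=Y_\nu$ we have $DG(0)=[0\ \,B^\nu]=0$, so $\|(D_yG)\circ f^k\|\le Cd_k$. This proves (3). By Lemma 2(i), $s_k$ decays faster than every exponential.

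*(c)* Put $\pi_k=g^{-k}\circ F_k$ on $U$. With $G(u,y)=F_1(u,y)-g(u)$, we have
$$\pi_{k+1}=g^{-k-1}\circ(g\circ F_k+G\circ f^k),\qquad \pi_k=g^{-k-1}\circ(g\circ F_k).$$
The Jacobian of $g^{-1}$ is bounded and Lipschitz. Hence the norm and the Lipschitz constant of $Dg^{-k-1}$ are at most $C^{k+1}$. The Jacobians of $g\circ F_k$ are uniformly bounded, so (4) gives
$$\|\pi_{k+1}-\pi_k\|_{C^1(U)}\le C^{k+1}s_k .$$
These bounds are summable. Thus $\pi_k$ converges in $C^1$ to a map $\pi$ with $\pi(0)=0$ and $D\pi(0)=[I\ \,0]$. From $\pi_k\circ f=g\circ\pi_{k+1}$ we get $\pi\circ f=g\circ\pi$.

Let $h$ be Hartman's linearization of $g$. Then $h\circ\pi\circ f=L\,h\circ\pi$ near $0$. Define $\psi$ as $u$ plus a cutoff of $h\circ\pi-u$ whose Jacobian has norm at most $\frac12$. Then (c) holds on all small enough balls, and the proofs of (a) and (b) apply to each of them. ∎

### 4.2 Stability criterion and dimension bound

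**Theorem 1.** *Under Assumption A, the system (1) is contracting on $\mathcal X$ if and only if it has a $(\gamma,\kappa,\epsilon)$-embedding with $\gamma+\epsilon<1$.*

*If it is contracting, then for every $\gamma\in(\rho,1)$ there is $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$, the dimension $N(\epsilon)$ is finite for all $\epsilon>0$, and as $\epsilon\to0$,*
$$N(\epsilon)\le(b+o(1))\sqrt{\frac{2\nu\log(1/\epsilon)}{\log(1/\rho)}}\qquad\text{if }\rho>0, \tag{5}$$
$$N(\epsilon)\le b\nu\log_2\log(1/\epsilon)+O(1)\qquad\text{if }\rho=0. \tag{6}$$
*If $b=0$, then $N(0)<\infty$.*

**Proof.** ($\Leftarrow$) We use the metric of [4], which here is $M=D\phi^\top D\phi$. By E1 and E2,
$$|D\phi(f(x))Df(x)\xi|=|AD\phi(x)\xi+De(x)\xi|\le(\gamma+\epsilon)|D\phi(x)\xi| .$$
Since $I\preceq M\preceq\kappa^2I$, Definition 1 holds with $1-\beta=(\gamma+\epsilon)^2$.

($\Rightarrow$) It suffices to prove the second paragraph of the theorem. Fix $\lambda\in(\rho,\gamma)$, and use the coordinates of Lemma 3. Returning to the original coordinates and rescaling $\phi$ leaves $A$ unchanged, and multiplies the distortion and the residual by fixed constants.

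*Step 1: a local lift.* Let the rows of $E\in\mathbb R^{b\times(n-r)}$ be an orthonormal basis of $\ker B$. The matrix $\operatorname{col}(E,EB,\dots,EB^{\nu-1})$ has full column rank. Indeed, its kernel is $B$-invariant. If that kernel were nonzero, it would contain a nonzero vector of $\ker B$, on which $E$ is injective.

For $K\ge\nu$, define
$$\zeta_K=\operatorname{col}\big(\psi,\ EY_0,\ \lambda^{-1}EY_1,\ \dots,\ \lambda^{1-K}EY_{K-1}\big),\qquad A_K=\operatorname{diag}(L,\lambda\Sigma_K).$$
Here $\Sigma_K$ is the $K\times K$ block matrix with $I_b$ on the superdiagonal and zeros elsewhere. Then $\|A_K\|\le\lambda$, and on $U$,
$$\zeta_K\circ f-A_K\zeta_K=\operatorname{col}(0,\dots,0,\lambda^{1-K}EY_K). \tag{7}$$
Moreover $\|D\zeta_K\|\le\frac32+\sum_{k\ge0}\lambda^{-k}s_k<\infty$ on $U$, uniformly in $K$.

By the choice of $E$, the matrix $D\zeta_\nu(0)$ has a left inverse $S$. Let $H$ be the identity plus a cutoff of $S\zeta_\nu(x)-x$, chosen so that $\|DH-I\|\le\frac12$ on $\mathbb R^n$. Then $H$ is a global diffeomorphism. Now fix $U$ so small that $H=S\zeta_\nu=[S\ \,0]\zeta_K$ on $U$. If $x_\star$ is an interior point of $\mathcal X$, we also take $U\subset\mathcal X$.

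*Step 2: extension to $\mathcal X$.* By Lemma 1, there is $m\ge1$ with $f^m(\mathcal X)\subset\operatorname{int}U$. Put $\mu=\max\{1,\|S\|\}/(\gamma-\lambda)$ and
$$\phi_K=2\operatorname{col}\big(H,\ \mu H\circ f,\ \dots,\ \mu^{m-1}H\circ f^{m-1},\ \mu^m\zeta_K\circ f^m\big). \tag{8}$$
On lifted vectors partitioned in the same way, define
$$A\operatorname{col}(z_0,\dots,z_m)=\operatorname{col}\big(\mu^{-1}z_1,\ \dots,\ \mu^{-1}z_{m-1},\ \mu^{-1}[S\ \,0]z_m,\ A_Kz_m\big).$$
Then $\|A\|\le\lambda+\max\{1,\|S\|\}/\mu=\gamma$.

The block $2H$ gives both lower bounds in E2. The upper bounds hold with a constant $\kappa_0$ independent of $K$. Indeed, the first $m$ blocks do not depend on $K$, and $D\zeta_K$ is uniformly bounded on the convex set $U$.

On the open set $\{x:f^m(x)\in\operatorname{int}U\}\supset\mathcal X$, the first $m$ blocks of the residual vanish. By (7), the only remaining entry is $2\mu^m\lambda^{1-K}EY_K\circ f^m$. Thus $(\phi_K,A)$ is a $(\gamma,\kappa_0,\epsilon_K)$-embedding with
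$$N=mn+r+bK,\qquad\epsilon_K=C\lambda^{-K}s_K. \tag{9}$$
If $b=0$, there is no variable $y$ and the residual is zero.

*Step 3: the rate.* Suppose $\rho>0$, and let $\theta\in(\rho,1)$. In a suitable norm, $Df$ has norm at most $\theta$ near $0$. Hence $d_k=O(\theta^k)$. Apply Lemma 2(i) to (3), and then let $\theta\downarrow\rho$. This gives
$$\limsup_{K\to\infty}K^{-2}\log\epsilon_K\le-\frac{\log(1/\rho)}{2\nu}.$$
Together with (9), this proves (5).

If $\rho=0$, then $r=0$ and $d_k=s_k\to0$, so (3) reads $s_{k+\nu}\le Cs_k^2$. Choose $k_0$ with $Cs_{k_0}\le\frac12$. Then $s_{k_0+i\nu}\le2^{-2^i}$. Hence $\epsilon_K\le\epsilon$ for some $K=\nu\log_2\log(1/\epsilon)+O(1)$, which proves (6). ∎

**Remark 1.** The case $b=0$ gives D1–D2 on $\mathcal X$ without (2), even if $f$ folds away from the equilibrium. That case is essentially Hartman's theorem with a finite delay line added. The main content of Theorem 1 is the singular case.

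### 4.3 Prediction error

The model class of [4] consists of a stable matrix, an embedding and a left inverse. The construction supplies all three.

**Proposition 1.** *The embeddings constructed in Theorem 1 can be taken to have a $C^1$ left inverse $\phi^{\mathtt L}$ such that*
$$|x_t-\phi^{\mathtt L}(A^t\phi(x_0))|\le\frac{\epsilon}{1-\gamma}\qquad\text{for all }x_0\in\mathcal X,\ t\ge0 .$$

**Proof.** After the return to the original coordinates and a fixed rescaling, the first block of (8) is a diffeomorphism of $\mathbb R^n$ with a $1$-Lipschitz inverse. Let $\phi^{\mathtt L}$ apply this inverse to the first block. As in [4, Section 4.4], we have
$$\phi(x_t)-A^t\phi(x_0)=\sum_{k<t}A^{t-1-k}e(x_k),$$
whose norm is at most $\epsilon/(1-\gamma)$. ∎

## 5 Optimality of the Lifted Dimension

### 5.1 The dimension required by a given system

We measure the loss of rank along trajectories by
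$$\delta_k:=\max_{x\in\mathcal X}\sigma_{r+1}\big(Df^k(x)\big),\qquad T(\epsilon):=\min\{k\ge0:\delta_k\le\epsilon\}.$$
Thus $T(\epsilon)$ is the first time at which $Df^k$ is everywhere within $\epsilon$ of a matrix of rank at most $r$.

Example 1 used the fact that an orbit of an $N\times N$ matrix that decays faster than every exponential must vanish. We need a version of this fact that survives perturbations. Resolvent estimates on a well-chosen contour are a classical way to exclude rapidly decaying solutions [18]. Here we must also track the dependence on $N$.

**Lemma 4.** *Let $A\in\mathbb R^{N\times N}$ with $\|A\|\le1$, and let $\epsilon\in(0,1]$. Suppose that $|v_{k+1}-Av_k|\le\epsilon|v_k|$ for all $k\ge0$, and that $|v_k|^{1/k}\to0$. Then*
$$|v_{2N}|\le288^N\epsilon\,|v_0| .$$

**Proof.** Put $R_0=\epsilon^{-1/N}/24$. If $R_0<1$, then $|v_{2N}|\le4^N|v_0|\le96^N\epsilon|v_0|$. So assume $R_0\ge1$.

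Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $A$. The polynomial $q(R)=\prod_i(1-R|\lambda_i|)$ satisfies $q(0)=1$. By Chebyshev's extremal inequality [19], a real polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3+\sqrt8)^N<6^N$ at $-3$. After an affine change of variable, this gives an $R\in[R_0,2R_0]$ with $|q(R)|\ge6^{-N}$.

On the circle $|z|=R$ we have $|\det(I-zA)|\ge|q(R)|$. Hence
$$\|(I-zA)^{-1}\|\le\frac{\|I-zA\|^{N-1}}{|\det(I-zA)|}\le\frac{(12R)^N}{2R}.$$

The function $V(z)=\sum_kv_kz^k$ is entire, and
$$(I-zA)V(z)=v_0+z\sum_k(v_{k+1}-Av_k)z^k .$$
Let $\mathcal V=(\sum_k|v_k|^2R^{2k})^{1/2}<\infty$. Parseval's identity and $(12R)^N\epsilon\le1$ give
$$\mathcal V\le\frac{(12R)^N}{2R}\big(|v_0|+R\epsilon\mathcal V\big)\le\tfrac12(12R)^N|v_0|+\tfrac12\mathcal V .$$
Therefore $|v_{2N}|\le R^{-2N}\mathcal V\le(12/R_0)^N|v_0|=288^N\epsilon|v_0|$. ∎

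**Theorem 2.** *Under Assumption A, let (1) be contracting on $\mathcal X$, with $x_\star$ in the interior of $\mathcal X$. Fix $\gamma\in(\rho,1)$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is the constant constructed in Theorem 1. Then there is $C$ such that*
$$\tfrac12\,T(\epsilon)-C\ \le\ N(\epsilon)\ \le\ 2b\,T(\epsilon)+C\qquad\text{for all }\epsilon\in(0,1].$$

**Proof.** If $b=0$, then $T\equiv0$ and Theorem 1 applies. Let $b\ge1$, and keep the notation of the proof of Theorem 1. We derive (10) and (13) below in the coordinates of Lemma 3. Both contain an unspecified constant, so they remain valid when tangent vectors and $\delta_k$ are measured in the original coordinates.

*Lower bound.* Fix $x_0\in\mathcal X$. The subspace $Z=\ker D(\psi\circ f^m)(x_0)$ has dimension at least $n-r$. Take $\xi_0\in Z$, and put $\xi_k=Df^k(x_0)\xi_0$.

For $k\ge m$, Lemma 3(c) gives $D\psi(x_k)\xi_k=0$. Since $\|D\psi-[I\ \,0]\|\le\frac12$, the length of $\xi_k$ is at most twice that of its $y$-component. Using $DY_\nu(0)=0$ and $|x_k|\le\lambda^{k-m}$, we obtain
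$$|\xi_{k+\nu}|\le2|DY_\nu(x_k)\xi_k|\le C\lambda^k|\xi_k| .$$
After enlarging $C$ to cover $k<m$, we have
$$|\xi_{k+\nu}|\le C\lambda^k|\xi_k|\qquad\text{for all }k\ge0, \tag{10}$$
uniformly in $x_0$ and $\xi_0$.

Let $(\phi,A)$ be any $(\gamma,\kappa,\epsilon)$-embedding of dimension $N$, and put $v_k=D\phi(x_k)\xi_k$. Then
$$|v_{k+1}-Av_k|=|De(x_k)\xi_k|\le\epsilon|v_k|,$$
and $|v_k|^{1/k}\to0$ by (10). Lemma 4 and E2 give $|\xi_{2N}|\le288^N\kappa\epsilon|\xi_0|$.

By (10) and Lemma 2(ii), there is $j$, independent of $x_0,\xi_0,N$ and $\epsilon$, such that $|\xi_{2N+j}|\le\epsilon|\xi_0|$. Since $\dim Z\ge n-r$, the min–max principle gives $\delta_{2N+j}\le\epsilon$. Hence $T(\epsilon)\le2N+j$.

*Upper bound.* We bound $s_k$ in terms of $\delta_k$. The map $\Theta(x)=(\psi(x),y)$ satisfies $\|D\Theta-I\|\le\frac12$, so it is a global diffeomorphism. For $x\in U$,
$$D\Theta(f^k(x))\,Df^k(x)\,D\Theta(x)^{-1}=\begin{bmatrix}L^k&0\\P_k&Q_k\end{bmatrix},$$
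and this matrix has norm at most $3$. Multiply it on the left by
$$\begin{bmatrix}L^{-k}&0\\-P_kL^{-k}&I\end{bmatrix},$$
which has norm at most $C^{k+1}$. The product is $\operatorname{diag}(I_r,Q_k)$, whose $(r+1)$-th singular value is at least $\min\{1,\|Q_k\|\}\ge\|Q_k\|/3$. Since $U\subset\mathcal X$, it follows that $\|Q_k\|\le C^{k+1}\delta_k$ on $U$.

Let $x=(u,y)\in\frac13U$. The curve $t\mapsto\Theta^{-1}(\psi(x),ty)$, $t\in[0,1]$, stays in $U$. It starts in $\{y=0\}$, where $Y_k$ vanishes, and it ends at $x$. The derivative of $Y_k$ along it is $Q_ky$. Thus
$$|Y_k|\le C^{k+1}\delta_k\qquad\text{on }\tfrac13U. \tag{11}$$

Next, $DY_k=P_kD\psi+Q_k[0\ \,I]$. In particular $D_uY_k=P_kD_u\psi$, so $\|P_k\|\le2\|D_uY_k\|$. The matrix $D_uY_k$ vanishes on $\{y=0\}$ and has Lipschitz constant at most $C^{k+1}$ on $U$. Hence
$$\|DY_k(u,y)\|\le C^{k+1}(|y|+\delta_k)\qquad\text{on }U. \tag{12}$$

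Choose $p$ with $\lambda^p\le\frac13$. For $x\in U$, apply (12) at the point $f^{k+p}(x)$. Its $y$-component is $Y_k(f^p(x))$, which is bounded by (11). The chain rule then gives
$$s_{2k+p}\le C^{k+1}\delta_k. \tag{13}$$

By (9), also $\epsilon_{2k+p}\le C^{k+1}\delta_k$. By (3), the sequence $\epsilon_K=C\lambda^{-K}s_K$ satisfies the hypothesis of Lemma 2. So there is a fixed $j\ge\nu$ with $\epsilon_{2k+p+j}\le\delta_k$ for all $k$. Taking $k=T(\epsilon)$ in (9) yields
$$N(\epsilon)\le mn+r+b\,(2T(\epsilon)+p+j).\qquad∎$$

### 5.2 Sharpness of the leading constant

Fix $\rho\in(0,1)$ and integers $b,\nu\ge1$. Consider the quadratic system
$$u_1^+=\rho(u_1-u_2),\quad u_2^+=\rho u_2,\qquad y_i^+=y_{i+1}\ \ (i<\nu),\quad y_\nu^+=u_1y_1, \tag{14}$$
with $u_1,u_2\in\mathbb R$ and $y_1,\dots,y_\nu\in\mathbb R^b$. Its Jacobian at the origin has spectral radius $\rho$ and has $b$ Jordan blocks of size $\nu$ at zero.

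Replace the quadratic term by a cutoff with a small Jacobian. This gives a $C^\infty$ map that agrees with (14) near the origin and is contracting on all of $\mathbb R^n$ in a constant metric. So the next theorem applies to globally contracting systems.

The proof uses pairs of trajectories that merge at prescribed times. As in the theory of $n$-widths [20], the dimension count comes from the Borsuk–Ulam theorem: a continuous odd map from a norm sphere of $\mathbb R^d$ into $\mathbb R^N$ has a zero if $N<d$.

**Theorem 3.** *Suppose that $\mathcal X$ contains the set $\{|u_1|,|u_2|,|y_1|,\dots,|y_\nu|\le\eta\}$ for some $\eta\in(0,1]$, and that $f$ is given by (14) on this set. Then every $(\gamma,\kappa,\epsilon)$-embedding of dimension $N$ satisfies*
$$\epsilon\ \ge\ \rho^{K^2/(2\nu)}\left(\frac{\eta}{(1+\kappa)K^2}\right)^{K+1},\qquad K=\lfloor N/b\rfloor+1. \tag{15}$$
*This remains true if the bound on $De$ is removed from E1.*

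*Consequently, if the system is contracting on $\mathcal X$, then for fixed $\gamma\in(\rho,1)$ and $\kappa\ge\kappa_0$,*
$$N(\epsilon)=(b+o(1))\sqrt{\frac{2\nu\log(1/\epsilon)}{\log(1/\rho)}}\qquad\text{as }\epsilon\to0 .$$

**Proof.** *Step 1: the trajectories.* Let $j,t\in\{0,\dots,K-1\}$, and let $\omega\in\mathbb R^b$ with $|\omega|\le\eta$. Let $x^j_t(\omega)$ be the trajectory that starts with $(u_1,u_2)=(\eta/K)(j,1)$, with $y_i=\omega$ for $i=(j\bmod\nu)+1$, and with all other blocks zero.

At time $s$ we have $u_1=\eta\rho^s(j-s)/K$ and $u_2=\eta\rho^s/K$. The occupied $y$-block moves cyclically, and it is multiplied by $u_1$ at the times $s\equiv j\pmod\nu$. At time $t$ it therefore equals $\alpha_{j,t}\,\omega$, where
$$\alpha_{j,t}=\prod_{\substack{0\le s<t\\ s\equiv j\ (\mathrm{mod}\ \nu)}}\frac{\eta\rho^s(j-s)}{K}.$$
All factors have modulus at most $1$, and these trajectories stay in the set where (14) holds. We claim that
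$$\alpha_{j,t}=0\ \ (j<t),\qquad\alpha_{t,t}\ge\alpha:=(\eta/K)^K\rho^{K^2/(2\nu)},\qquad0\le\alpha_{j,t}\le K^{j-t}\alpha_{t,t}\ \ (j>t). \tag{16}$$

The first statement holds because the factor with $s=j$ vanishes. For the second, put $q=\lfloor t/\nu\rfloor$. Then
$$\alpha_{t,t}=\prod_{p=1}^q\frac{\eta\rho^{t-p\nu}p\nu}{K},\qquad\sum_{p=1}^q(t-p\nu)\le\frac{t^2}{2\nu}.$$

For the third, each interval $[t-p\nu,\,t-(p-1)\nu)$ with $1\le p\le q$ contains exactly one $s\equiv j$. Its factor is at most $\eta\rho^{t-p\nu}(j-t+p\nu)/K$. Any remaining factor lies in $(0,1]$. Hence
$$\frac{\alpha_{j,t}}{\alpha_{t,t}}\le\prod_{p=1}^q\Big(1+\frac{j-t}{p}\Big)\le\prod_{p=1}^q\Big(1+\frac1p\Big)^{j-t}=(q+1)^{j-t}\le K^{j-t}.$$

*Step 2: the dimension count.* For $(\omega_0,\dots,\omega_{K-1})\in\mathbb R^{bK}$ with $\max_j|\omega_j|=\eta$, put
$$\Delta_{j,t}=\phi\big(x^j_t(\omega_j)\big)-\phi\big(x^j_t(-\omega_j)\big).$$
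The sum $\sum_j\Delta_{j,0}\in\mathbb R^N$ is a continuous odd function of $(\omega_j)$, and $N<bK$. By the Borsuk–Ulam theorem, we may choose $(\omega_j)$ so that this sum vanishes.

From $\|A\|\le1$ and $|e|\le\epsilon$ we get $|\Delta_{j,t}-A^t\Delta_{j,0}|\le2t\epsilon$. Hence $|\sum_j\Delta_{j,t}|\le2K^2\epsilon$. By E2,
$$2\alpha_{j,t}|\omega_j|\le|\Delta_{j,t}|\le2\kappa\,\alpha_{j,t}|\omega_j| .$$
Isolating the term $j=t$ and using (16), we obtain
$$K^t|\omega_t|\le\frac{K^{K+1}\epsilon}{\alpha}+\kappa\sum_{j>t}K^j|\omega_j| .$$
Backward induction on $t$ gives
$$K^t|\omega_t|\le(1+\kappa)^{K-1-t}K^{K+1}\epsilon/\alpha .$$
Some $|\omega_t|$ equals $\eta$, so $\eta\le(1+\kappa)^KK^{K+1}\epsilon/\alpha$. This implies (15).

Finally, (15) gives
$$\log(1/\epsilon)\le\frac{K^2}{2\nu}\log(1/\rho)+O(K\log(2K)).$$
Since $N\ge b(K-1)$, this matches the upper bound (5). ∎

**Remark 2.** Inequality (15) is explicit in $\kappa$. For the system (14), allowing the distortion to grow like $e^{o(N)}$ does not improve the leading constant.

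## 6 Examples

Theorem 2 reduces the order of $N(\epsilon)$ to a computation with Jacobians.

**Example 2 (the square-root rate).** In the setting of Theorem 2, let $\rho>0$ and $b\ge1$. Suppose that one trajectory in $\mathcal X$ satisfies $|\det Df(x_k)|\ge\theta^{k+1}$ for all $k$ and some $\theta>0$. Then, for $k\ge1$,
$$\delta_k\ge\sigma_n(Df^k(x_0))\ge\frac{|\det Df^k(x_0)|}{\|Df^k(x_0)\|^{n-1}}\ge e^{-Ck^2}.$$
By Theorems 1 and 2, $N(\epsilon)$ has exact order $\sqrt{\log(1/\epsilon)}$.

This already happens in the plane. The map $f(u,y)=(\rho u,uy)$ is contracting on $[-\frac12,\frac12]^2$ in the metric $\operatorname{diag}(1,c)$ for small $c>0$, and $\det Df(x_k)=\rho^{k+1}u_0$.

**Example 3 (Example 1 continued).** Here $r=0$ and $b=\nu=1$. On $[0,1]$ we have $f(x)\ge x^3/C$ and $Df(x)\ge x^2/C$. The trajectory from $x_0=1$ therefore gives $\delta_k\ge\exp(-C3^k)$. By Theorem 2 and (6), $N(\epsilon)$ has exact order $\log\log(1/\epsilon)$. So the order in (6) is also optimal.

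## 7 Conclusion

On compact, connected, forward invariant sets, contraction of a map with a locally Lipschitz Jacobian is equivalent to the existence of a stable Koopman embedding with a small $C^1$ residual. No invertibility is needed. At bounded distortion, the residual can be made to decay like $e^{-cN^2}$ in the lifted dimension. For a singular equilibrium Jacobian with $\rho>0$, the optimal worst-case asymptotic exponent is $c=\log(1/\rho)/(2\nu b^2)$.

Two constants remain open: the factor $4b$ between the two sides of Theorem 2, and the leading constant when $\rho=0$. The results concern existence for a known map. How many samples are needed to learn embeddings with these rates is a separate question.
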